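# Constrained Codes with an Exactly Prescribed Power Spectrum: Arithmetic and Entropy Limits on the Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Constrained codes remove harmful patterns from stored or transmitted data, and the power spectrum of the coded signal determines how well it suits the channel. Computing the spectrum of a given code is well understood. This paper treats the inverse problem: given a constraint and a spectrum, at which rates is there a finite-state code that, driven by fair bits, has exactly this phase-averaged spectrum? Entropy puts an upper limit $H$ on the rate $r$. We show that there is also an arithmetic lower limit $r_0$: for every pole $D_0$ of the generating function of the auto-covariance, $2^r/D_0$ must be an algebraic integer. Our main theorem is a converse under two hypotheses. The constraint must be *flexible*, meaning that the mean level can be changed at one position alone. The spectrum must be *interior*, meaning that it is a mixture giving positive weight to a Markov source that has the same mean and uses every transition. If the mean is rational, then every positive rational rate with $r_0\le r<H$ is attained by a block-decodable code having exactly the prescribed continuous and discrete components. For example, a simple binary spectrum is attained at rates $1/2$ and $4/5$, but at no rate below $1/2$. The infinite-length spectra computed by Centers, Tan, Hareedy, and Calderbank are attained by no two-level code of this kind.

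**Index Terms:** Power spectra, constrained codes, finite-state encoders, spectral synthesis, algebraic integers.

## I. Introduction

The theory of constrained coding began with Shannon's formula for the capacity of a noiseless channel [1]. Adler, Coppersmith, and Hassner [2] showed how to reach every rational rate below capacity with a finite-state encoder, and such encoders became standard in magnetic and optical recording [3]. Their theorem controls which patterns appear in the signal. It does not control how the signal power is distributed over frequency.

The power spectral density (PSD) of a given encoder can be found by the methods of [4], [5]. Centers, Tan, Hareedy, and Calderbank [6] studied two families of constraints with level-based signaling. The constraint $\mathcal A_x$ forbids $10^j1$ for $1\le j\le x$, and $\mathcal S_x$ also forbids the complementary patterns. They derived the PSDs of infinite-length sequences generated by a diagram with transition probabilities, and then those of finite-length lexicographically-ordered (LOCO and A-LOCO) codes. The two kinds of spectra differ, and the A-LOCO spectra have additional lines. This raises a general question: what does encoding at a fixed rate really force on a spectrum?

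Several parts of this question have been studied. Justesen [7] asked for the largest rate compatible with a given spectrum. He bounded the entropy and constructed Markov sources for a family of DC-free spectra. Spectral nulls of finite-state codes are treated in [8], [9], and spectral lines in [10]. Calderbank and Mazo [11] designed multilevel line codes with prescribed nulls by spectral factorization. Finite Markov chains with freely chosen probabilities and levels are studied as signal generators in [12], [13]. Such a chain need not obey a given constraint or carry data at a fixed rate. We know of no earlier characterization of the rates at which an entire spectrum is attained by a code.

In this paper, we first show that the rate is bounded from below by the 2-adic valuations of the poles of the spectrum (Theorem 1). This part is elementary and holds for every code. We then prove our main result (Theorem 2). For flexible constraints and interior spectra with rational mean, every positive rational rate from this bound up to, but excluding, the maximum entropy is attained exactly. The flexible constraints include $\mathcal A_x$, $\mathcal S_x$, and the run-length-limited constraints. The statement resembles the realization theorems of Lind [14] and Boyle and Handelman [15] for eigenvalues of nonnegative matrices, although we do not use them.

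The remaining sections proceed as follows. Section II states the two theorems and proves the first. Section III applies them to infinite-length sequences. Section IV builds a code with the right mean and nearly the right spectrum. Section V removes the remaining error, and Section VI concludes. The Appendix discusses constraints that are not flexible.

## II. The Rates at Which a PSD Can Be Attained

### A. Sources, Codes, and Spectral Data

A constraint is given by a finite-state transition diagram (FSTD) $G$. This is a finite, strongly connected directed graph with a rational *level* on each edge. If $G$ has period $\tau>1$, we number its cyclic classes and admit only paths that are in class $i \bmod \tau$ at time $i$. Fix $b_0$ such that any two vertices admitted at times at least $b_0$ apart are joined by a path.

We write $y(\omega)$ for the level word of a path $\omega$. Paths are *parallel* if they have the same time interval, initial vertex, and terminal vertex.

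A *source* is a random bi-infinite path whose law is invariant under the shift by some $T\ge1$. If $\{Y_i\}$ is its level sequence, put

$$\mu(i)=\mathbb E[Y_i],\qquad C(k)=\frac1T\sum_{i=0}^{T-1}\operatorname{Cov}(Y_i,Y_{i+k}),\quad k\ge0. \tag{1}$$

When $\|C\|_1=\sum_k|C(k)|$ is finite, we call $(\mu,C)$ the *spectral data* of the source. The continuous component of the PSD is $\sum_{k\in\mathbb Z}C(|k|)D^k$ on $|D|=1$. The discrete component consists of lines whose powers are the squared moduli of the Fourier coefficients of $\mu$. Pulse shaping multiplies both components by a fixed factor.

Let $H(\mu,C)$ be the supremum of the entropy rate of $\{Y_i\}$, in bits, over all sources on $G$ with these data.

**Definition 1.** A *code of rate* $r=p/q>0$ for $G$ is a strongly connected finite-state machine that reads $p$ bits and emits $q$ levels at each step, subject to two conditions.

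1. Every output from its initial state is the level sequence of a path in $G$.
2. Distinct input strings with the same initial and terminal states give distinct outputs.

The code is *block decodable* if each output block alone determines its input block.

Input bits are always independent and fair. If the state graph has period $d$, then the law of the output, shifted by multiples of $qd$, converges to a steady state. This steady state is the level sequence of a source: lift the outputs to paths, average over shifts by multiples of $qd\tau$, and take a limit point. The spectral data of the code are those of this source.

### B. The Arithmetic Condition

**Definition 2.** Let $r>0$ be rational. A sequence $u(k)$, $k\ge0$, is *$r$-integral* if $\sum_k u(k)D^k$ is a rational function and there is a positive integer $\Lambda$ such that $\Lambda\,2^{\lceil rk\rceil}u(k)\in\mathbb Z$ for all $k$.

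The following is a form of Fatou's lemma on rational power series [16].

**Lemma 1.** Let $u$ be $r$-integral, let $n$ and $rn$ be positive integers, and put $N=2^{rn}$. The $\mathbb Q$-span of the shifts $u(\cdot+j)$, $j\ge0$, has a finite basis $\phi=(\phi_a)_a$ such that

$$\phi(k+n)=\mathbf A\,\phi(k)\quad(k\ge0),\qquad N\mathbf A\text{ is an integer matrix}. \tag{2}$$

Moreover, a sequence with generating function in $\mathbb Q(D)$ is $r$-integral if and only if $2^r/D_0$ is an algebraic integer for every finite pole $D_0$.

*Proof:* The span has finite dimension. Consider the group of its members $w$ with $2^{\lceil rk\rceil}w(k)\in\mathbb Z$ for all $k$. This group contains a nonzero multiple of each shift of $u$. It is finitely generated, because a member of the span is determined by a fixed finite set of its values. It is also stable under $w\mapsto Nw(\cdot+n)$. Any $\mathbb Z$-basis therefore satisfies (2).

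The nonzero eigenvalues of $w\mapsto Nw(\cdot+n)$ are the numbers $(2^r/D_0)^n$, so these are algebraic integers. Conversely, if they are algebraic integers, this map has an integer characteristic polynomial. For each $k<n$, the sequence $t\mapsto N^tu(k+tn)$ then satisfies a monic integer recurrence, and so has bounded denominators. ∎

Let $r_0(C)$ be the infimum of the $r$ for which $C$ is $r$-integral, with $r_0(C)=\infty$ if there is none. By Lemma 1, a finite $r_0(C)$ is the largest 2-adic valuation of a pole, or $0$ if there are no poles. The sequence $C$ is $r$-integral exactly for the positive rationals $r\ge r_0(C)$.

**Theorem 1.** Every code of rate $r$ has a rational mean $\mu$ and a summable covariance $C$, and

$$r_0(C)\le r\le H(\mu,C).$$

*Proof:* Let $\mathbf P$ be the transition matrix of the states and $d$ its period. The matrix $\mathbf P^d$ is primitive on each cyclic class. Hence the steady-state law at time $0$ is rational, and covariances decay exponentially.

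For fixed $i$ and $k\ge q$, the moment $\mathbb E[Y_iY_{i+k+tq}]$ is a fixed linear function of $\mathbf P^t$. Since $\mu$ is periodic, $C$ has a rational generating function.

For $0\le i<qd$, the product $Y_iY_{i+k}$ is determined by the state at time $0$ and at most $rk+O(1)$ input bits. Its expectation therefore has denominator dividing $\Lambda2^{\lceil rk\rceil}$ for a fixed $\Lambda$. In the same way, $\mu$ is rational. Thus $C$ is $r$-integral.

Finally, given the two end states, input and output strings determine each other. The output therefore has entropy rate $r$. ∎

### C. The Synthesis Theorem

**Definition 3.** The FSTD $G$ is *flexible* if, for every time $i$, there are two probability laws on one set of parallel paths whose expected level words differ at position $i$ and nowhere else.

Two parallel paths that differ in a single level suffice. Moving a transition by one position gives such a pair for $\mathcal A_x$, for $\mathcal S_x$, and for the two-level signals of $(d,k)$ constraints with $k>d$.

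**Definition 4.** A *positive Markov source* is a source that is a Markov chain on $G$, with constant or periodic transition probabilities that are positive on all edges. Spectral data $(\mu,C)$ are *interior* if

$$C=(1-\theta)C_1+\theta C_0,\qquad 0<\theta\le1, \tag{3}$$

where $(\mu,C_1)$ are the data of a source and $(\mu,C_0)$ are the data of a positive Markov source.

The first source need not be finite-state or ergodic. If $\mu$ is the mean of some positive Markov source, then the interior covariances are $\ell^1$-dense among all summable covariances of sources with mean $\mu$.

**Theorem 2.** Let $G$ be flexible, and let $(\mu,C)$ be interior spectral data with $\mu$ rational. For every positive rational $r$ with

$$r_0(C)\le r<H(\mu,C),$$

there is a block-decodable code of rate $r$ for $G$ whose spectral data are exactly $(\mu,C)$.

For flexible diagrams and interior data, the two theorems decide every rate except $r=H(\mu,C)$. Theorem 2 is proved in Sections IV and V.

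## III. PSDs of Infinite-Length Constrained Sequences

Taking $\theta=1$ in (3) tells us when a fixed-rate code can reproduce the spectrum of an infinite-length sequence.

**Corollary 1.** Let a positive Markov source on a flexible FSTD have data $(\mu,C)$, and let its levels have entropy rate $h$. For rational $0<r<h$, a code of rate $r$ with the same data exists if and only if $\mu$ is rational and $r\ge r_0(C)$.

**Example 1.** Fix $d\ge1$. Let $G$ generate all $\pm1$ sequences, with the last $d$ symbols as its state. Consider the source in which $Y_i$ repeats $Y_{i-d}$ with probability $3/4$. Then $\mu=0$, and $C(k)=2^{-k/d}$ if $d$ divides $k$, with $C(k)=0$ otherwise. Thus $r_0(C)=1/d$.

In any source with these data, $\mathbb P[Y_i\ne Y_{i-d}]$ averages to $1/4$. By concavity of entropy,

$$H(\mu,C)=2-\tfrac34\log_23=0.811\ldots,$$

which is irrational. A code with these data therefore exists exactly at the rational rates with $1/d\le r<0.811\ldots$. For $d=1$ there is none. For $d=2$ there is one of rate $1/2$, but none of lower rate.

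**Corollary 2.** No code with levels $\pm1$ has a covariance whose generating function has a rational pole. No such code has the PSD of one of the infinite-length $\mathcal A_x$- or $\mathcal S_x$-constrained sequences of [6, Section III], for any $x\ge1$.

*Proof:* A two-level code has $r\le1$, and $r=1$ forces independent fair output symbols. By Theorem 1, every two-level code thus has $r_0(C)<1$.

A rational pole has modulus greater than $1$. If $r_0(C)$ is finite, its numerator must be $\pm2^j$ with $j\ge1$. Hence $r_0(C)\ge1$, which proves the first claim.

In the binary sequences $\{X_i\}$ of [6], the run lengths are independent. Let $f_0$ and $f_1$ be the generating functions of the lengths of runs of $0$'s and $1$'s, and let $\bar\ell$ be the sum of their means. Conditioning on the end of the run that contains time $0$ gives

$$\sum_{k\ge0}\mathbb P[X_0=1,X_k=0]\,D^k=\frac{D(1-f_0)(1-f_1)}{\bar\ell\,(1-D)^2(1-f_0f_1)}.$$

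Also, $C(k)=1-\mu^2-4\,\mathbb P[X_0=1,X_k=0]$.

For $\mathcal S_x$ we have $f_0=f_1=D^{x+1}/(2-D)$, so every root of $D^{x+1}-D+2$ is a pole. For $\mathcal A_x$ we have the same $f_0$ and $f_1=D/(2-D)$, so every root $D\neq1$ of $D^{x+2}-D^2+4D-4$ is a pole. The Newton polygon of each polynomial shows that it has a root of 2-adic valuation $1$. Hence $r_0(C)\ge1$ in both cases. ∎

## IV. Code Generation Method for an Approximate PSD

From here through Section V, $G$ is flexible, $(\mu,C)$ is interior, $\mu$ is rational, and $r$ is rational with $0<r<H(\mu,C)$. The construction has four steps.

1. Choose short intervals, called slots, in which the encoder has some freedom.
2. Replace a source of high entropy by a process with slots and a finite range of dependence.
3. Sample a base code from this process, and make its mean exact.
4. Make the covariance exact by changing how the slots are filled.

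Only the last step, carried out in Section V, uses the arithmetic condition.

### A. Slots and Templates

A *slot* is a time interval together with a list of $2^B$ parallel paths on it, with repetitions allowed. It is *filled* by using $B$ bits to select an entry, and *fairly filled* if these bits are uniform. The first bit, written as $\pm1$, is the *sign*.

A *template* is a path in which some disjoint intervals are left blank and declared to be slots, with matching end vertices. Its *profile* is its expected level word under fair filling.

We use three kinds of slots, finitely many up to translation by multiples of $\tau$. By repeating lists, we give them all the same $B$. Let $b$ be the greatest slot length.

*Seed slots.* Each half of the list consists of copies of one path, and the two paths have different level words. The sign can thus be read from the output. Such paths exist by flexibility.

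*Sign slots.* For each $i$ there is a slot *centered at $i$* with the following property. Fixing the sign to $\pm1$ changes the expected level at $i$ by $\pm\gamma_i$, where $\gamma_i>0$ is rational, and changes no other expected level.

To construct it, note that flexibility gives real weights on parallel paths that sum to zero and whose weighted level word is nonzero only at $i$. These conditions are linear with rational coefficients, so the weights may be taken to be integers. Use their positive and negative parts as the two halves of the list, padded with copies of one common path.

Fix $k_0$ such that sign slots with centers at least $k_0$ apart are separated by at least $b_0$ positions.

*Trade slots.* Borrowing a term from design theory, we call an integer weighting $\sigma$ of parallel paths a *trade* if $\sum_\omega\sigma(\omega)=0$ and $\sum_\omega\sigma(\omega)y(\omega)=0$. Put

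$$v_\sigma(k)=\sum_\omega\sigma(\omega)\sum_i y_i(\omega)\,y_{i+k}(\omega),$$

where $i$ and $i+k$ lie in the interval of the paths. Let $V\subseteq\mathbb R^{k_0}$ be the span of the restrictions of all the $v_\sigma$ to $0\le k<k_0$. Choose trades whose restrictions form a basis of $V$.

For each chosen $\sigma$, form a slot whose list consists of the positive part of $\sigma$, its negative part, and padding. Replacing one part by a second copy of the other changes the law of a fair filling by $\pm2^{-B}\sigma$.

**Lemma 2.** If two sources have the same mean and have covariances $C$ and $C'$, then the restriction of $C-C'$ to $0\le k<k_0$ lies in $V$.

*Proof:* Let $\ell$ be a large multiple of both periods. Restrict each source to $[0,\ell)$, and connect both ends to fixed vertices by paths of length $b_0$. The difference of the two laws has total weight zero. Its weighted level word is bounded and is supported on the $2b_0$ added positions.

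Extend all paths by fixed paths of a suitable bounded length. Cancel the weighted level word by adding bounded multiples of the differences between the two halves of sign slots, each extended by fixed paths to the whole interval. The result is a real linear combination $\sigma$ of trades, and

$$v_\sigma(k)=\ell\,\big(C(k)-C'(k)\big)+O(1),\qquad k<k_0.$$

Divide by $\ell$, let $\ell\to\infty$, and use that $V$ is closed. ∎

### B. A Random Template with Finite Range of Dependence

**Lemma 3.** There are $\epsilon\in(0,r)$, $\rho>0$, and $T$ with the following property. For every large multiple $L$ of $T$, there is a random bi-infinite template $Q$, with $L$-periodic law and range of dependence $O(L)$, such that:

(a) Filling $Q$ with independent fair bits gives mean $\mu$ and a covariance $C_Q$ with $\|C_Q-C\|_1\to0$ as $L\to\infty$.

(b) Every slot, and every pair of sign slots with centers at least $k_0$ apart, occurs in $Q$ with probability at least $2\rho$.

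(c) Let $n$ be a multiple of $L$, and let $Q_n$ be the restriction of $Q$ to $[0,n)$, with the slots that cross an end fairly filled. There is an event $E_n$, of probability $1-e^{-\Omega(n)}$ for fixed $L$, on which $Q_n$ has at most $2^{\epsilon n}$ fillings and at least $\sqrt n$ seed slots. For every word $w$,

$$\mathbb P[E_n,\ \text{and some filling of }Q_n\text{ has level word }w]\le2^{-(r+3\epsilon)n}. \tag{4}$$

*Proof:* Choose a source $P^*$ with data $(\mu,C)$ and entropy rate $h>r$. Choose $\eta>0$ and $\epsilon\in(0,r)$ with $(1-\eta)h>r+4\epsilon$. Let $P_1$ and $P_0$ be the sources in (3). All three have mean $\mu$, so the mixture

$$P=(1-\eta)P^*+\eta(1-\theta)P_1+\eta\theta P_0$$

has data $(\mu,C)$. Let $T$ be a common period.

*Marking slots.* We place slots in the component $P_0$ only, using the splitting technique for Markov chains [17]. Independently of the path, propose each slot independently with a small fixed probability. Choose it so that there are fewer than $\epsilon/(2B)$ proposals per position on average. Discard all proposals that overlap another.

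Suppose that the path has the end vertices of a remaining proposal and equals $\omega$ on its interval. Accept the proposal with probability

$$\kappa\,\frac{\mathbb P[\text{a fair filling is }\omega]}{P_0[\omega\mid\text{end vertices}]},$$

where $\kappa>0$ is a small constant, and blank out the accepted intervals. By the Markov property, given the resulting template, the erased contents are independent fair fillings. Thus fair filling recovers $P$. Since $P_0$ is positive, all slots and pairs in (b) have probability bounded away from zero.

*Cutting and repairing.* Cut time at the points $jL+U_j$, where the $U_j$ are independent and uniform on $\{0,\dots,L-1\}$. On each piece between consecutive cuts, use the restriction to that piece of an independent copy of the marked source. Let $Z$ be the level sequence obtained by fair filling. It has mean $\mu$, but may violate the constraint at the cuts.

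Let $R$ consist of the $b_0$ positions on each side of every cut. Fill the slots that meet $R$. Then overwrite each maximal interval of $R$ by a path joining the vertices at its ends. This changes each mean by $O(1/L)$.

To restore the mean at $i$, toss an independent coin with success probability $O(1/L)$. On success, if a sign slot is centered at $i$, fill it with a prescribed sign and otherwise fair bits. Such a slot is present with probability bounded away from zero, so a suitable coin and sign make the mean exactly $\mu(i)$. No other mean is affected.

This defines $Q$, which has range $O(L)$. A given slot is disturbed by a cut or a coin with probability $O(1/L)$, and distinct pieces are independent. Hence (b) holds with $\rho$ independent of $L$.

*The covariance.* Summing over $T$ consecutive shifts of the coefficients shows that

$$\operatorname{Var}_P\Big(\sum_ia_iY_i\Big)\le2T\|C\|_1\sum_ia_i^2. \tag{5}$$

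Given the cuts and coins, $Z$ has mean $\mu$ and satisfies the same bound. Taking $a_i\in\{0,\pm1\}$ and applying the Cauchy–Schwarz inequality gives

$$\sum_{k<2L}|\operatorname{Cov}_P(Y_i,Y_{i+k})|=O(\sqrt L). \tag{6}$$

We have $\operatorname{Cov}(Z_i,Z_{i+k})=\pi(i,k)\operatorname{Cov}_P(Y_i,Y_{i+k})$, where $\pi(i,k)$ is the probability that the two positions lie in one piece. This probability vanishes for $k\ge2L$, is $1-O(k/L)$, and changes by $O(1/L)$ when $i$ changes by at most $T$.

Group the positions $i$ into runs of length $T$. By (6), the phase-averaged covariance of $Z$ is within $O(L^{-1/2})$ in $\ell^1$ of $\bar\pi(k)C(k)$, where $0\le\bar\pi(k)\le1$ and $\bar\pi(k)\to1$ for each $k$. It therefore tends to $C$ in $\ell^1$.

Write the levels of the filled $Q$ as $Z+\Delta$. The variable $\Delta_i$ is bounded, and it vanishes outside the event $A_i$ that a cut or a successful coin lies within distance $b+b_0$ of $i$. We have $\mathbb P[A_i]=O(1/L)$, and $\mathbb P[A_i\cap A_j]=O(1/L^2)$ once $|i-j|$ exceeds a constant. Only $O(L)$ positions $j$ are within the range of dependence of $i$. Summing over these, with suitable signs, gives

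$$\sum_j|\operatorname{Cov}(\Delta_i,Z_j)|=\mathbb E\Big[\Delta_i\sum_j\pm\big(Z_j-\mu(j)\big)\Big]=O\big(L^{-1}\sqrt L\big),$$

where we conditioned on the cuts and coins and used (5). Also $\sum_j|\operatorname{Cov}(\Delta_i,\Delta_j)|=O(1/L)$. This proves (a).

*The entropy.* Consider the pieces inside $[0,n)$ that were drawn from $P^*$. Call the part of such a piece outside $R$ a *core*. Let $I$ be the sum over the cores of $-\log_2P^*[\text{level word of the core}]$.

A word of length $\ell$ from $P^*$ has entropy at least $h(\ell-2T)$. Therefore

$$\mathbb E[I]\ge(1-\eta)h\,\big(n-O(L)-O(n/L)\big).$$

Let $E_n$ be the event that $I\ge(r+3\epsilon)n$, that there are at most $\epsilon n/B$ slots, and that there are at least $\sqrt n$ seed slots. For fixed large $L$, these three quantities are sums of bounded, finitely dependent variables. Splitting them into independent subsequences and applying Hoeffding's inequality gives $\mathbb P[E_n]=1-e^{-\Omega(n)}$.

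Cores contain no slots. Given the cuts and the component used for each piece, a filling can equal $w$ only if every core carries the corresponding subword of $w$. That event determines $I$ and has conditional probability $2^{-I}$. This proves (4). ∎

### C. The Base Code

Let $n$ be a large multiple of $L$ with $rn$ an integer, and put $N=2^{rn}$.

By the Gilbert–Varshamov bound, there is a binary linear code of length $Bn$, minimum distance greater than $2B$, and redundancy $\nu=O(\log n)$. A systematic parity-check matrix expands a uniform *seed* $z\in\{0,1\}^\nu$ into $Bn$ fair bits. Any $2B$ of these bits are independent, and $\nu$ of them are the bits of $z$. This is the standard construction of limited independence [18].

To *fill a template from $z$*, we give its slots disjoint sets of $B$ of these bits, arranged so that the signs of the first $\nu$ seed slots spell $z$. The first and second moments are then the same as under independent fair filling.

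We write an input block as $(j,z)$, where the *row* $j$ lies in $[0,M)$ and $M=N/2^\nu$. The rows are divided into four consecutive *quarters*.

**Proposition 1.** For every $\delta>0$, there is $\beta>0$ such that the following *base code* exists for arbitrarily large $n$. Its states $s$ are the residues modulo an integer at most $M/4$. On input $(j,z)$, it emits a template $\mathcal T(s,j)$ filled from $z$ and moves to $s+j$. In fourth-quarter rows, the signs of some sign slots are replaced by constants. Moreover:

(a) The code has mean $\mu$. Its covariance $C_{\rm b}$ satisfies $\|C_{\rm b}-C\|_1\le\delta$, and $|C_{\rm b}(k)|\le e^{-\beta k}$ for $k\ge n/2$.

(b) For uniform $s$ and a uniform first-quarter row, each slot or pair from Lemma 3(b) that lies in $[0,n)$ occurs with probability at least $\rho$. For every $s$ and every $i\in[n/5,4n/5]$, at least a fraction $\rho$ of the third-quarter rows have a sign slot centered at $i$.

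(c) The level word of any filling of $\mathcal T(s,j)$ determines $j$ and the positions of the seed slots. In particular, the code is block decodable.

*Proof:* Fix $L$ with $\|C_Q-C\|_1<\delta/2$. Call a quantity *negligible* if it is $e^{-\Omega(n)}$.

*States.* The *head* of $Q_n$ consists of its initial vertex and the first $b$ entries of its profile. The *tail* consists of its terminal vertex and the last $b$ entries. For large $n$, head and tail are independent, and their laws have finite support and do not depend on $n$.

These two laws satisfy linear equations with rational coefficients: each has mass one, the expected profile entries agree with $\mu$, and the two vertex marginals are equal. Hence, for every large multiple $F$ of a fixed integer, there are laws with the same supports and with probabilities in $F^{-1}\mathbb Z$ that satisfy these equations and are within $O(1/F)$ of the true laws.

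Take $F=\Theta(2^{\epsilon n})$, so that $1/F$ and $F/M$ are negligible. Assign to each $s\bmod F$ a head $\mathrm{hd}(s)$ and a tail $\mathrm{tl}(s)$ with the same vertex, in such a way that uniform $s$ gives these rational laws.

*Templates.* Choose $\mathcal T(s,j)$ for $s\bmod F$ and $0\le j<M$, one at a time. Sample it from $Q_n$, conditioned on head $\mathrm{hd}(s)$ and tail $\mathrm{tl}(s+j)$. This ensures that successive outputs form a path. Condition further on $E_n$, and on the event that no filling shares a level word with a filling of an earlier template.

The head and tail conditions have probability bounded below. By (4), the further conditioning excludes probability at most

$$e^{-\Omega(n)}+O\big(FM\,2^{\epsilon n}\,2^{-(r+3\epsilon)n}\big),$$

which is negligible. Property (c) holds by construction.

Consider the following $O(n^2)$ bounded functions $\psi$ of a template: its profile entries, its second moments under fair filling, and the indicators of its slots and pairs of slots. By Azuma's inequality, the average of $\psi$ over a fixed set of at least $M/4$ index pairs $(s,j)$ is within $M^{-1/3}$ of the average of its successive conditional means, except with probability $e^{-\Omega(M^{1/3})}$.

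As $j$ ranges over a quarter, $j\bmod F$ is uniform up to a negligible error in total variation. A union bound therefore gives a choice of templates for which, up to negligible errors:

- For fixed $s$, the average of $\psi$ over each quarter is $\mathbb E[\psi(Q_n)\mid\mathrm{hd}(s)]$.
- For fixed $s'=s+j$, the average of $\psi$ over all rows is $\mathbb E[\psi(Q_n)\mid\mathrm{tl}(s')]$.

Averaging the first statement over $s$ gives $\mathbb E[\psi(Q_n)]$ in each quarter, again up to a negligible error. Slots in the middle of the block are independent of the head. Thus (b) follows from Lemma 3(b).

*The exact mean.* All profile entries and all values of $\mu$ lie in $\Lambda_0^{-1}\mathbb Z$ for a constant $\Lambda_0$. Choose a constant positive integer $\Gamma$ such that $\Gamma/\Lambda_0$ is an integer multiple of every $\gamma_i$. Take the states to be the residues modulo $\Gamma F$, with templates depending only on $s\bmod F$. The uniform law on states is stationary. By the choice of heads and tails, the mean is exact at the first and last $b$ positions.

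At any other position $i$, sum the difference between the profile and $\mu(i)$ over all $\Gamma FM$ pairs $(s,j)$. The sum is an integer multiple of $\gamma_i$, and it is a negligible fraction of $\Gamma FM$. At least a fraction $\rho$ of the fourth-quarter pairs have a sign slot centered at $i$. Fixing the signs of the right number of these slots makes the sum zero and changes no other mean.

Do this for every $i$. Only a negligible fraction of all pairs is affected, and (b) and (c) remain true.

*The covariance.* Within a block, covariances differ negligibly from those of $Q$.

For positions in adjacent blocks, the covariance is that of their conditional means given the state between the blocks. By the two averaging statements, it is negligible unless both positions are within $O(L)$ of the common boundary.

For blocks $\ell\ge2$ apart, the covariance is $O((2\Gamma F/M)^{\ell-1})$, because the law of the next state is always within $\Gamma F/M$ of uniform.

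After phase averaging, these estimates give $\|C_{\rm b}-C_Q\|_1=O(L^2/n)+e^{-\Omega(n)}$. They also give $|C_{\rm b}(k)|\le e^{-\beta k}$ for $k\ge n/2$, with $\beta>0$ independent of $n$. This proves (a). ∎

Proposition 1 shows that the obstruction in Theorem 1 concerns exact equality only. It also gives codes with constant mean for $\mathcal A_x$ at every rational rate below capacity: apply it to a positive Markov source with constant rational transition probabilities and large enough entropy. Thus the lines at nonzero frequencies found in [6] are not forced by fixed-rate encoding.

## V. Reaching the Exact PSD

The error $C-C_{\rm b}$ may be nonzero at infinitely many lags, and it must be cancelled with finitely many states. We define a family of *modes*, which are alternative rules for filling a block. A counter in the encoder then selects the modes according to a fixed periodic schedule.

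### A. Trade, Pair, and Token Modes

A mode acts only when the current row is in the first quarter. The *idle mode* does nothing. Each other mode has a parameter $\pm$.

**Trade mode for $\sigma$.** Every trade slot belonging to $\sigma$ uses the modified list, so that its law changes by $\pm2^{-B}\sigma$.

**Pair mode for a lag $k$ with $k_0\le k<n/2$.** In a template, join two sign slots when their centers are $k$ apart. The resulting graph is a union of disjoint paths, so we can fix a matching that contains at least half of its edges. In each matched pair, replace the later sign by $\pm$ the earlier sign.

**Token mode for a lag $k\ge n/2$.** Its other parameters are an integer $J\ge1$, a square matrix $\mathbf K$, and two indices $a,a'$. We require

$$N^J\mathbf K\text{ is an integer matrix},\qquad\sum_{\alpha'}|K_{\alpha\alpha'}|\le4^{-J}\ \text{ for all }\alpha. \tag{7}$$

Write $k=\ell n+i'-i$, where $1\le\ell\le k/n+1$ and $i,i'\in[n/5,4n/5]$. For each state $s$, fix a set $\mathcal R(s)$ of exactly $\lceil\rho M/4\rceil$ third-quarter rows that have a sign slot centered at $i'$.

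There are $(N/4)^J$ strings of $J$ inputs whose rows all lie in the second quarter. For each $\alpha$, assign disjoint sets of $N^J|K_{\alpha\alpha'}|$ such strings to the indices $\alpha'$. This is possible by (7).

A *token* is a finite record stored in the encoder state. It remembers the mode that created it and obeys the following rules.

1. *Launch.* If the row is in the first quarter and the template has a sign slot centered at $i$, a token is created with index $a$ and with $\pm$ the sign of that slot.
2. *Wait.* The token waits for $\ell-1$ blocks. It is then *ready*.
3. *Delivery.* If a ready token has index $a'$ and the current row is in $\mathcal R(s)$, its sign replaces the sign of the slot centered at $i'$.
4. *Transport.* Otherwise, a ready token with index $\alpha$ reads $J$ inputs, starting with the current one. If this string is assigned to $\alpha'$, the token multiplies its sign by $\operatorname{sgn}K_{\alpha\alpha'}$ and is ready again with index $\alpha'$. If the string is unassigned, the token is discarded.
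5. *Removal.* In every block whose row is outside the second quarter, any earlier token is discarded, after its delivery if there is one.

Rules 2–5 apply whatever the mode of the current block. By Rule 5, at most one token exists at a time, and later modes do not affect its fate. Transport uses whole inputs, seeds included. This is what allows the rate to equal $r_0(C)$.

Let $\mathbf 1_k$ denote the sequence that equals $1$ at lag $k$ and $0$ elsewhere.

**Lemma 4.** Every periodic schedule gives a block-decodable code of rate $r$ with mean $\mu$. Its covariance is $C_{\rm b}$ plus the average, over one period, of the *effects* of the scheduled modes. The idle mode has effect zero, and the other effects are as follows.

| Mode | Effect | Amplitude |
|---|---|---|
| Trade | $\pm\lambda\,v_\sigma$ | $\lambda\ge c$ |
| Pair | $\pm\lambda\,\mathbf 1_k$ | $\lambda\ge c$ |
| Token | $\pm\lambda\sum_{t\ge0}(\mathbf K^t)_{aa'}\mathbf 1_{k+tJn}$ | $\lambda\ge c\,4^{-k/n}/n$ |

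Each $\lambda$ is rational and independent of the schedule. The constant $c>0$ depends only on the slots and on $\rho$.

*Proof:* The state consists of $s$, the counter, and at most one token. Start with no token, and keep only the reachable states. Fourth-quarter rows remove the token and can lead to any $s$, so the machine is strongly connected.

Every output block is a filling of $\mathcal T(s,j)$ in which the seed slots are unchanged. By Proposition 1(c), the code is block decodable.

Now condition on all the base states $s$ and all the rows. Their joint law is the same as in the base code. The templates and launches are now fixed, while the seeds remain independent and uniform. We show that the conditional means are unchanged and compute the change in the conditional covariances.

In a trade mode, the slots keep their means and remain pairwise independent. Each modified slot changes the sum of the covariances at lag $k$ by $\pm2^{-B}v_\sigma(k)$.

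In a pair mode, each slot is still fairly filled. Two slots that are not matched to each other use disjoint sets of $B$ bits, so they are independent. A matched pair has covariance $\pm\gamma_i\gamma_{i+k}$ between its centers and zero elsewhere.

By Proposition 1(b), the expected number of modified slots or matched pairs in a block is at least a constant times $n$. Dividing by $n$ gives the first two rows of the table.

For a token, define its *span* to run from the launch block to the next block whose row is outside the second quarter. Delivery is possible only if this last block has a third-quarter row and a sign slot centered at $i'$. Call that slot the *receiving slot*. Spans that have a receiving slot are disjoint.

Let $\xi$ be the sign of the launch slot. There is a variable $\chi\in\{0,\pm1\}$, depending only on the seeds strictly inside the span, such that the receiving slot gets the sign $\chi\xi$ if $\chi\ne0$ and keeps its own sign otherwise.

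Condition on those inner seeds, and on the contents of any one slot other than the launch and receiving slots. Then $\xi$ and the $B$ bits of the receiving slot are still independent and uniform. So the receiving slot is fairly filled and is independent of every single slot except the launch slot. Its covariance with the launch slot is $\mathbb E[\chi]\gamma_i\gamma_{i'}$ between the centers and zero elsewhere.

Finally, average over the rows. The inputs are independent, and $|\mathcal R(s)|$ does not depend on $s$. Given a launch, the expectation of $\chi$ on the event of a delivery exactly $\ell+tJ$ blocks later is therefore

$$\pm\,4^{-(\ell-1)}\,(\mathbf K^t)_{aa'}\,\frac{\lceil\rho M/4\rceil}{M}.$$

A launch has rational probability at least $\rho/4$, and this delivery occurs at lag $k+tJn$. Multiplying by the launch probability and by $\gamma_i\gamma_{i'}/n$ gives the last row. ∎

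### B. Proof of Theorem 2

The constant $c$ in Lemma 4 does not depend on $\delta$ or $n$. We choose $\delta$ small and then $n$ large. Put

$$u=C-C_{\rm b}.$$

The sequence $C$ is $r$-integral by hypothesis, and $C_{\rm b}$ is $r$-integral by Theorem 1. Hence $u$ is $r$-integral, and in particular rational.

By Lemma 4, it suffices to write $u$ as a finite combination of effects, with nonnegative rational weights whose sum is at most $1$. These weights are then used as frequencies in the schedule, and the remaining blocks are idle.

*Short lags.* By Lemma 2, the restriction of $u$ to $k<k_0$ lies in $V$. Its coordinates in the chosen basis are rational and $O(\delta)$. Trade modes of total weight $O(\delta)$ therefore account for these lags. The remainder has $\ell^1$-norm $O(\delta)$, vanishes for $k<k_0$, and equals $u$ for $k\ge n/2$.

*Middle lags.* Pair modes of total weight $O(\delta)$ account for the remainder at $k_0\le k<n/2$. Fix $\delta$ so that the trade and pair modes together have weight at most $1/3$.

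*Long lags.* The sequence $C$ is summable and has a rational generating function, so it decays exponentially. After decreasing $\beta$ if necessary, Proposition 1(a) gives $|u(k)|\le2e^{-\beta k}$ for $k\ge n/2$. Fix $n$ so large that

$$e^{-\beta n}\le\frac18,\qquad\frac nc\sum_{k\ge n/2}|u(k)|\,4^{k/n}\le\frac13. \tag{8}$$

Take $\phi$ and $\mathbf A$ from Lemma 1, and write $u=\sum_aw_a\phi_a$ with rational $w_a$. Each $\phi_a$ is a combination of shifts of $u$, so $\phi(k)=O(8^{-k/n})$ as $k\to\infty$.

The $\phi_a$ are linearly independent, so finitely many of the vectors $\phi(k)$ span the space on which $\mathbf A$ acts. By (2), it follows that $\mathbf A^t=O(8^{-t})$. Since $N\mathbf A$ is an integer matrix, $\mathbf K=\mathbf A^J$ satisfies (7) for large $J$. Fix such a $J$.

For any integer $k_1\ge n/2$, the part of $u$ at lags at least $n/2$ equals

$$\sum_{n/2\le k<k_1}u(k)\,\mathbf 1_k\;+\sum_{k_1\le k<k_1+Jn}\ \sum_{a,a'}w_a\,\phi_{a'}(k)\sum_{t\ge0}(\mathbf K^t)_{aa'}\mathbf 1_{k+tJn}. \tag{9}$$

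The first sum is produced by token modes with the $1\times1$ zero matrix, for which only the term $t=0$ is present. By (8), their total weight is at most $1/3$.

The second sum is produced by token modes with the matrix $\mathbf K$. Their total weight is at most

$$\frac nc\sum_{k_1\le k<k_1+Jn}\ \sum_{a,a'}|w_a\,\phi_{a'}(k)|\,4^{k/n}=O\big(2^{-k_1/n}\big),$$

which is below $1/3$ for large $k_1$.

We have used finitely many modes, with rational weights whose sum is at most $1$. The resulting block-decodable code has rate $r$, mean $\mu$, and covariance $C_{\rm b}+u=C$. ∎

## VI. Conclusion

We showed that a prescribed spectrum limits the rate of a finite-state code from below as well as from above. The lower limit is determined by the 2-adic valuations of the poles, and the upper limit by entropy. For flexible constraints and interior spectral data with rational mean, every positive rational rate between them is attained exactly, with the lower limit included.

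We have not decided the rate $r=H(\mu,C)$, and Theorem 2 does not cover data that are not interior. The theorems concern the phase-averaged PSD and do not make the coded signal stationary. The encoders in the proof are very large, and the least number of states needed for a given spectrum remains open.

## Appendix: Constraints That Are Not Flexible

A constraint that forces a spectral null is not flexible. In the aperiodic case, a fixed filter accounts for any lack of flexibility.

**Proposition 2.** Let $G$ be aperiodic with positive capacity. There are a polynomial $g\in\mathbb Q[D]$ with $g(0)\ne0$, a constant $c_0$, and a rational-valued sliding-window function $Z$ of the path such that $Y=c_0+g*Z$ on every path. The diagram whose edges are the windows, with levels $Z$, is flexible.

*Proof:* Let $\mathcal O=\mathbb Q[D,D^{-1}]$, which is a principal ideal domain, and let $E$ be the edge set of $G$. Identify $\mathcal O^E$ with the finitely supported rational-valued functions of an edge and a time. Let $\mathcal M$ be the submodule on which inflow equals outflow at every vertex and time. It is the kernel of a map into a free module, so it is a direct summand. Let $\Pi$ be a module projection onto it.

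Each $f\in\mathcal M$ is a multiple of the difference between the edge probabilities of two laws on parallel paths. To see this, take the uniform law on all paths between two fixed vertices, on an interval extending $b_0$ beyond the support of $f$ at both ends. Add a large multiple of its edge probabilities to $f$. The result is a nonnegative flow, which decomposes into paths.

The level map $y:\mathcal O^E\to\mathcal O$ sends $\mathcal M$ onto an ideal. Positive capacity gives two parallel paths with different levels, so this ideal is nonzero. Write it as $g\mathcal O$, with $g\in\mathbb Q[D]$ and $g(0)\ne0$.

The module map $g^{-1}y\Pi$ defines a sliding-window function $Z$. It maps $\mathcal M$ onto $\mathcal O$, which gives flexibility.

Finally, $y-y\Pi$ vanishes on $\mathcal M$. Hence the sliding-window function $Y-g*Z$ is unchanged when finitely many edges of the path are changed. Since $G$ is aperiodic, any window can be changed into any other in this way. The function is therefore constant. ∎

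Theorem 2 now applies to the diagram of $Z$. Filtering the output of the resulting code by $g$ and adding $c_0$ needs only finitely many additional states. Given the initial state, the filter can be inverted recursively. Thus, whenever data $(\mu_Z,C_Z)$ and a rate $r$ satisfy the hypotheses of Theorem 2 for that diagram, there is a code of rate $r$ for $G$ with mean $c_0+g*\mu_Z$ and continuous PSD $|g(D)|^2\sum_kC_Z(|k|)D^k$. This code need not be block decodable.
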